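# Bellman-Ford Is Asymptotically Optimal Among Oblivious Algorithms at Every Success Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oblivious shortest path algorithm chooses its sequence of edge relaxations knowing only the numbers $n$ and $m$ of vertices and edges. Kolliopoulos and Stein proved by counting that such an algorithm needs $\Omega(nm)$ relaxations. We allow randomization and determine asymptotically the whole tradeoff between the number of relaxations and the probability of success. It is the tradeoff achieved by Bellman-Ford with a random edge order.

Let $k=n-1\le m$. For fixed $0<p<1$, the number of relaxations needed to succeed with probability $p$ is $km/2+z_p\,m\sqrt{k/12}+O(m\log^2k)$, where $z_p$ is the standard normal quantile. For $\alpha km$ relaxations, with $0<\alpha<1$ fixed, we find the exact exponential rate of success or failure. When $m=k$, the results bound the number of permutations that a word of given length can contain as subsequences, and sharpen a theorem of Hunter.

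## 1 Introduction

Let $G$ be a directed network with $n$ vertices, a source $s$, and $m$ edges numbered $1,\dots,m$. The edge costs are real and there is no negative cycle. A relaxation algorithm for the single-source shortest path problem (SSSP) starts with label $0$ at $s$ and $\infty$ elsewhere. To *relax* an edge $(u,v)$ is to replace $d(v)$ by $\min\{d(v),d(u)+c(u,v)\}$.

Kolliopoulos and Stein [KS95] call such an algorithm *oblivious* if it fixes a sequence of edge numbers before seeing the network. We let the sequence depend on $n$, $m$ and random bits. The algorithm *succeeds* if all labels are correct when the sequence ends. Throughout, $k=n-1$ and $m\ge k\ge2$, and we call $m$ relaxations a *pass*.

The counting argument of [KS95] gives a lower bound of about $n(m-n)/e$ relaxations. We find how far a count of this kind can be taken, by estimating the largest fraction of edge numberings that a sequence of given length can handle.

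The benchmark is Bellman-Ford with one random edge order, reused in every pass. Let $S$ be a sum of $k$ independent uniform $[0,1]$ variables, and let $q(p)$ be its $p$-quantile. This algorithm succeeds with probability at least $p$ after $\lceil q(p)\rceil$ passes. We prove that, for every $0<p\le1$, an oblivious algorithm that succeeds with probability at least $p$ on every input needs
$$q(p)-O\!\left(\log^2k+k^{-1/400}\,|q(p)-k/2|\right)$$
passes. The constant is absolute, so $p$ and $m$ may depend on $k$ in any way. Thus Bellman-Ford is optimal in the leading term and also, up to $O(\log^2k)$ passes and a factor $1+o(1)$, in the deviation from $k/2$. When $p$ and $1-p$ are at least inverse polynomial in $k$, the whole error is $O(\log^2k)$ passes. This is far below the width $\sqrt k$ of the transition from failure to success.

The difficulty lies in sparse networks. An elementary argument loses $k^2/m$ passes, which settles the case $m\ge k^2$ but misses even the leading constant when $m=O(k)$. A shortest path can then use a constant fraction of the edges, and a schedule can exploit the fact that no edge is used twice.

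**Previous and Related Work.** For $m=k$ and $p=1$ our question is Karp's problem of finding a shortest word that contains every permutation as a subsequence [CKK72]. The cyclic word, which is the Bellman-Ford schedule, is not exactly optimal there. Shorter words were found by Newey [N73] and later by others [R12, T22]. Kleitman and Kwiatkowski [KK76] proved the lower bound $k^2-O(k^{7/4+\epsilon})$. At this endpoint their error term is better than ours.

Chroman, Kwan and Singhal [CKS21] asked how long a word must be to contain almost all permutations. Hunter [H23] showed that the threshold is $(1/2+o(1))k^2$. He proved that length $k^2/2-k^{7/4+o(1)}$ is necessary for a constant fraction, and that the fraction is exponentially small at length $(1/2-\epsilon)k^2$. We determine the length needed for each constant fraction to within $O(k\log^2k)$, which identifies the $k^{3/2}$ term and its coefficient. We also obtain the exact exponent on both sides of the threshold.

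From Hunter we take the view of the greedy embedding as a random walk, whose steps are compared with ranks among the unused letters. If repeated letters are allowed in the subsequences, the cyclic word is known to be exactly extremal [C76].

A stronger model lets the schedule see the graph but not the costs [BE12, E23, HK24]. Our bounds do not apply to that model. Nor do they apply to unrestricted algorithms, which can now solve SSSP in randomized $m^{1+o(1)}$ time [HLLZ26].

Section 2 translates the problem into one about words and analyzes the benchmark. Section 3 proves a bound that is sharp near the median, and Section 4 treats the two tails. Section 5 combines them, and Section 6 lists open problems.

## 2 The Model

### 2.1 From schedules to words

An *arrangement* is a sequence of $k$ distinct letters from $[m]=\{1,\dots,m\}$. For a word $w$ over $[m]$, let $P(w)$ be the fraction of arrangements that are subsequences of $w$. Let $N^*(p)$ be the least length of a word with $P(w)\ge p$. We write $|w|_a$ for the number of occurrences of $a$ in $w$.

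**Lemma 2.1** *Let $n-1\le m\le n(n-1)$. The best worst-case success probability of an oblivious algorithm with $N$ relaxations is $\max_{|w|=N}P(w)$.*

**Proof.** Take a Hamiltonian path from $s$ with edges of cost $0$, add $m-k$ edges of cost $1$, and number the edges at random. Every finite label is the cost of a walk whose edges were relaxed in order. The last vertex therefore gets label $0$ only if the arrangement along the path is a subsequence of the schedule. Averaging over the numbering gives the upper bound.

Conversely, run $w$ with its letters renamed by a random permutation. Given any network, list the edges of a shortest path tree in topological order, and extend the list to an arrangement if necessary. With probability $P(w)$ this arrangement is a subsequence of the schedule, and then all labels are correct. ■

From now on we deal only with words, for arbitrary $m\ge k\ge 2$.

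### 2.2 The benchmark

Let $S=U_1+\dots+U_k$, with the $U_t$ independent and uniform on $[0,1]$. For $0<p\le1$ define $q(p)\in(0,k]$ by $\Pr[S\le q(p)]=p$. The next lemma is the classical link between descents and uniform sums [T73].

**Lemma 2.2** *The word $(1\,2\cdots m)^j$ contains a fraction $\Pr[S\le j]$ of the arrangements. Hence $N^*(p)\le m\lceil q(p)\rceil$.*

**Proof.** The word contains exactly the arrangements with fewer than $j$ descents. The fractional parts of the sums $U_1+\dots+U_t$ are independent and uniform, so their relative order is that of a random arrangement. They have $\lfloor S\rfloor$ descents. ■

Put
$$\kappa(\theta)=\ln\int_0^1e^{\theta v}\,dv,\qquad I(\alpha)=\sup_\theta\{\theta\alpha-\kappa(\theta)\},\qquad J(d)=k\,I(\tfrac12+\tfrac dk).$$
We have $\kappa(-\theta)=\kappa(\theta)-\theta$. For $\theta\ge0$ we have
$$\tfrac12\le\kappa'(\theta)\le1,\qquad \theta-\ln(1+\theta)\le\kappa(\theta)\le\theta/2+\theta^2/24 .$$
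The function $J$ is convex, $J(0)=0$, and $J(d)=\infty$ for $d\ge k/2$.

**Lemma 2.3**

(a) *For $d\ge0$, $\ \frac34e^{-J(d+2\sqrt k)}\le\Pr[S\ge k/2+d]\le e^{-J(d)}$.*

(b) *$J(d)\ge6d^2/k$, and $J(d)\le12d^2/k$ for $0\le d\le k/6$. For $0\le s\le d<k/2$ we have $J(d-s)\le J(d)-6sd/k$.*

(c) *$\Pr[S\le q(p)-1]\le p-\min\{p,1-p\}/k$.*

**Proof.** (a) The upper bound is Chernoff's. For the lower bound assume $d+2\sqrt k<k/2$. Tilt the $U_t$ by $e^{\theta v}$ so that $S$ has mean $k/2+d+\sqrt k$. The variance of $S$ is then at most $k/4$, so $S-k/2\in[d,d+2\sqrt k]$ with tilted probability at least $3/4$. On this event the ratio of the original density to the tilted one is at least $e^{-J(d+2\sqrt k)}$.

(b) The first bound follows from the upper bound on $\kappa$. For the second, the density $\psi(v)=1+12(d/k)(v-\frac12)$ has mean $\frac12+\frac dk$. Jensen's inequality gives $J(d)/k\le\int\psi\ln\psi\le\int(\psi-1)^2=12d^2/k^2$. The third follows from the first and from $J(d-s)\le(1-s/d)J(d)$.

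(c) The density of $S$ is symmetric and unimodal. Write $q=q(p)$. If $q\le k/2$, the density is nondecreasing on $[0,q]$, so $[q-1,q]$ has mass at least $p/k$. Otherwise the midpoint of $[q-1,q]$ is closer to $k/2$ than that of any interval $[q+j,q+j+1]$ with $j\ge0$. Its mass is therefore at least $(1-p)/k$. ■

### 2.3 The greedy walk

Extend $w$ by infinitely many copies of $1\,2\cdots m$. Let $\operatorname{next}(i,a)$ be the first position after $i$ that holds $a$. For a random arrangement $a_1,\dots,a_k$ put
$$i_0=0,\qquad i_t=\operatorname{next}(i_{t-1},a_t),\qquad T=i_k .$$
Then $P(w)=\Pr[T\le|w|]$.

Let $A_t=[m]\setminus\{a_1,\dots,a_t\}$. Order $A_{t-1}$ by first occurrence after $i_{t-1}$, and let $\rho_t$ be the rank of $a_t$ in this order, divided by $|A_{t-1}|$. Given the past, the rank is uniform, so the $\rho_t$ are independent.

Subtracting from $\rho_t$ an independent uniform variable on $[0,1/|A_{t-1}|]$ produces a uniform variable $U_t\le\rho_t$. We use this coupling of $S$ with $T$ from now on. A step is at least as long as its rank, so $T\ge(m-k)S$, and hence
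$$T/m\ge S-k^2/m. \tag{1}$$

## 3 A Lower Bound Near the Median

For a position $i$ and a letter $c$, consider the positions in $(i,\operatorname{next}(i,c)]$. Let $r_i(c)$ be the fraction of the $m$ letters that occur there, and let $s_i(c)$ be the fraction that occur there at least twice. Then
$$\operatorname{next}(i,c)-i\ \ge\ m\,(r_i(c)+s_i(c)). \tag{2}$$
We call $s_i(c)$ the *waste* of the step. The function $r_i$ takes each of the values $1/m,2/m,\dots,1$ once.

The rank $r$ among all letters differs from the rank $\rho$ among unused letters by a sampling error. When $m=k$, these errors could add up to about $\sqrt k$. In the cyclic word they cancel. We show that in any word, a failure to cancel over two steps is paid for by waste.

### 3.1 Disorder forces waste

We write $\langle f\rangle$ for the average of $f$ over $[m]$ or $[m]^2$, and $\langle f\rangle_A$ for its average over $A$.

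Fix a position $i$, and rename the letters $1,\dots,m$ in order of first occurrence after $i$. Let $i(a)=\operatorname{next}(i,a)$. Define
$$\operatorname{cyc}(a,c)=\begin{cases}(c-a)/m&\text{if }c>a,\\ (m+c-a)/m&\text{if }c\le a,\end{cases}\qquad e_i(a,c)=r_{i(a)}(c)-\operatorname{cyc}(a,c).$$
In the cyclic word $e_i$ vanishes. In every word $\langle e_i(a,\cdot)\rangle=0$ for each $a$. Let $\omega_1=\langle s_i\rangle$, and let $\omega_2$ be the average of $s_{i(a)}(c)$ over all $a$ and $c$.

**Lemma 3.1** $\langle e_i^2\rangle\le32(\omega_1+\omega_2)$.

**Proof.** Let $i'(b)$ be the position of the second occurrence of $b$ after $i$. Call $b$ *early for $a$* if $i'(b)<i(a)$. Exactly $m\,s_i(a)$ letters are early for $a$.

Say that a pair $b<c$ has *type I* if $i'(b)<i(c)$, and *type II* if $i'(c)<i'(b)$. Let $d_1(c)$ and $d_2(c)$ be the fractions of letters that form a pair of type I and of type II with $c$.

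If $b$ is not early for $a$, its first occurrence after $i(a)$ is $i(b)$ when $b>a$ and $i'(b)$ when $b\le a$. So two letters that are not early for $a$ next appear in the order $a+1,\dots,m,1,\dots,a$, unless they form a pair of type I or II. Therefore
$$|e_i(a,c)|\le\mathbf 1[c\text{ is early for }a]+s_i(a)+d_1(c)+d_2(c).$$
There are $m^2\omega_1$ pairs of type I. The first three terms thus have averages $\omega_1$, $\omega_1$ and $2\omega_1$. They lie in $[0,1]$, so the same numbers bound their mean squares.

Suppose $b<c$ has type II and $b\le a<c$. The step from $i(a)$ to the letter $b$ ends at $i'(b)$ and passes $c$ twice. Hence
$$m^3\omega_2\ge\sum_{b<c\text{ of type II}}(c-b).$$
If a letter has $j$ partners of type II, its distances to them sum to at least $j^2/4$. The right side is therefore at least $\frac18\sum_c(m\,d_2(c))^2$, and so $\langle d_2^2\rangle\le8\omega_2$. By Cauchy-Schwarz, $\langle e_i^2\rangle\le4(4\omega_1+8\omega_2)$. ■

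### 3.2 Two steps of the walk

In this subsection assume $m\le k^2$ and $|w|\le km$, so that every $i_t$ is at most $2km$. Let $L\ge1$.

Bernstein's inequality holds for sampling without replacement [H63, Theorem 4]. Thus, for $f:[m]\to[-1,1]$, a uniformly random set $A$ of a given size satisfies
$$|\langle f\rangle_A-\langle f\rangle|\le\sqrt{2\langle f^2\rangle\varepsilon}+2\varepsilon,\qquad\text{where }\varepsilon=L/|A|, \tag{3}$$
with probability at least $1-2e^{-L}$. For any constant $\delta>0$, the right side is at most $\delta\langle f^2\rangle+O(\varepsilon)$. In particular, if $0\le f\le1$, then (3) gives
$$\tfrac12\langle f\rangle-O(\varepsilon)\le\langle f\rangle_A\le2\langle f\rangle+O(\varepsilon). \tag{4}$$

Call $A$ *typical* if (3) holds, for every $i\le2km$ and every letter $a$, for each of the following functions:

- $s_i$ and $e_i(a,\cdot)$;
- $b\mapsto\langle s_{i(b)}\rangle$ and $b\mapsto\langle e_i(b,\cdot)^2\rangle$;
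- the indicator of the set of letters that occur in $(i,i(a)]$.

There are $O(k^5)$ such functions, and each $A_t$ is a uniformly random set of its size. So $A_0,\dots,A_{k-2}$ are all typical with probability $1-O(k^6e^{-L})$.

Write $\hat r_t=r_{i_{t-1}}(a_t)$ and $\hat s_t=s_{i_{t-1}}(a_t)$. For $2\le t\le k$ put
$$W_t=\hat s_{t-1}+\hat s_t,\qquad X_t=\hat r_t-\rho_t+W_t/2 .$$

**Lemma 3.2** *If $A_{t-2}$ is typical, then $\mathbf E[e^{-X_t/4}\mid a_1,\dots,a_{t-2}]\le\exp(O(L/|A_{t-2}|))$.*

**Proof.** Put $A=A_{t-2}$, $i=i_{t-2}$ and $\varepsilon=L/|A|$. All expectations below are conditional. Since $|X_t|\le2$, we may assume $\varepsilon\le1$.

The pair $(a,c)=(a_{t-1},a_t)$ is a uniform pair of distinct elements of $A$. Replacing it by an independent pair changes the expectation of a bounded function by $O(\varepsilon)$. Applying (4) once for $\hat s_{t-1}$ and twice for $\hat s_t$, we get
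$$\mathbf E\,W_t\ge(\omega_1+\omega_2)/4-O(\varepsilon). \tag{5}$$

We have $\hat r_t=\operatorname{cyc}(a,c)+e_i(a,c)$. For $a\ne c$ we have $\operatorname{cyc}(a,c)+\operatorname{cyc}(c,a)=1$. So the first term has expectation $1/2$, whatever the set $A$ is. Also $\mathbf E\rho_t=1/2+O(\varepsilon)$.

Each row of $e_i$ has average zero. Apply (3) to the rows, then (4) to their mean squares, and then Lemma 3.1. This gives
$$\mathbf E\,e_i(a,c)\ge-2\delta\langle e_i^2\rangle-O(\varepsilon)\ge-64\delta(\omega_1+\omega_2)-O(\varepsilon).$$
Take $\delta=1/1024$. By (5), $\mathbf E[\hat r_t-\rho_t]\ge-\mathbf EW_t/4-O(\varepsilon)$, and so
$$\mathbf EX_t\ge\mathbf EW_t/4-O(\varepsilon).$$

Let $f$ be the indicator of the letters that occur in $(i_{t-1},i_t]$. Then $\hat r_t=\langle f\rangle$ and $\rho_t=\langle f\rangle_{A_{t-1}}=\langle f\rangle_A+O(\varepsilon)$. By (3), $(\hat r_t-\rho_t)^2=O(\varepsilon)$ for every outcome. Since $W_t\le2$, it follows that $X_t^2\le W_t+O(\varepsilon)$.

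Finally, $e^{-y}\le1-y+y^2$ for $|y|\le1$. Hence
$$\mathbf Ee^{-X_t/4}\le1-\mathbf EW_t/16+\mathbf EW_t/16+O(\varepsilon)=1+O(\varepsilon).\qquad■$$

**Theorem 3.1** *There is an absolute constant $C$ such that, for all $m\ge k\ge2$, all words $w$ with $|w|\le km$, and all $L\ge\ln k$,*
$$\Pr[\,T/m<S-CL\ln k\,]\le e^{-L}.$$

**Proof.** If $m>k^2$, use (1). Otherwise (2) gives
$$T/m-S\ge\sum_{t=1}^k(\hat r_t+\hat s_t-\rho_t)\ge-1+\sum_{t=2}^kX_t .$$
Let $X'_t=X_t$ if $A_{t-2}$ is typical, and $X'_t=0$ otherwise. Note that $\sum_{t=2}^k1/|A_{t-2}|\le\ln k$. Applying Lemma 3.2 successively to the even indices gives
$$\mathbf E\exp\Big(-\tfrac14\sum_{t\text{ even}}X'_t\Big)\le e^{O(L\ln k)},$$
and the same holds for the odd indices.

By Markov's inequality, $\sum_tX'_t\ge-O(L\ln k)$ except with probability $2e^{-L}$. The claimed inequality therefore fails with probability $O(k^6e^{-L})$. Since $L\ge\ln k$, running the argument with a constant multiple of $L$ removes the factor $O(k^6)$. ■

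## 4 Lower Bounds in the Tails

For events of probability $e^{-\Omega(k)}$ the set of unused letters need not be typical, and Theorem 3.1 says nothing. We instead put weights on the letters and count subsequences one block at a time. In both tails the main estimate comes from integrating a recurrence against the logarithm of its own solution.

In this section $k$ exceeds a suitable absolute constant, $k\le m\le k^2$, and $R=k^{0.99}$. We have not optimized the exponents.

### 4.1 Short schedules rarely succeed

Let $\phi(g,f)=f(1-e^{-g/f})$, with $\phi(g,0)=0$. This function is nondecreasing in both arguments. It is concave and homogeneous of degree one, and hence superadditive. It satisfies $\frac12\min\{g,f\}\le\phi(g,f)\le g$.

**Lemma 4.1** *Give each letter $a$ a weight $z_a>0$, and give a word the product of the weights of its letters. Let $g>1$ and let $b\ge1$ be an integer. The distinct subsequences of length $b$ of a word $u$ have total weight at most*
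$$e^g\left(\frac{\sum_az_a\,\phi(g,|u|_a)}{g-1}\right)^{b}.$$

**Proof.** Assume that $u$ is nonempty, and multiply all letter weights by $\tau>0$. Let $Z(i)$ be the total weight of the distinct subsequences of the first $i$ symbols, including the empty one. Choose $\tau$ so that $Z(|u|)=e^g$. The quantity to be bounded is then at most $\tau^{-b}e^g$.

Classify subsequences by their last letter. If $\ell_a(i)$ is the last position up to $i$ that holds $a$, then
$$Z(i)=1+\tau\sum_az_aZ(\ell_a(i)-1),$$
where the sum is over the letters seen so far. Put $V=\ln Z$. For $v\in[V(i-1),V(i)]$ we have $1\le e^{-v}Z(i)$, that is,
$$1\le e^{-v}+\tau\sum_az_a\,e^{-(v-V(\ell_a(i)-1))}.$$

Integrate over $v\in[0,g]$. Consider an occurrence of $a$ at position $j$, and let $j'$ be the next one, or $|u|+1$ if there is none. It contributes $\tau z_a(1-e^{-\Delta})$, where $\Delta=V(j'-1)-V(j-1)$. For each letter these increments sum to at most $g$. By concavity,
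$$g\le1+\tau\sum_az_a\phi(g,|u|_a),$$
which gives the required bound on $1/\tau$. ■

Put $b=\lceil k^{1/3}\rceil$ and $B=b^2$. The next bound has one factor for each letter, in the manner of Brégman's bound on the permanent [B73].

**Lemma 4.2** *Let $v$ be a word of length at most $k^3$ over $k$ letters, and let $R\le G\le k$. The fraction of the permutations of these letters that $v$ contains is at most*
$$e^{G+O(k^{0.7})}\prod_a\frac{\phi(G,|v|_a+B)}{G}.$$

**Proof.** Write $k=hb+b_0$ with $0\le b_0<b$, and put $g=G/(h+1)$. Then $k^{0.32}/2\le g\le b$. Define
$$\mu_j=\frac2j+\frac{2g}B,\qquad C_0=b^b,\qquad C_j=C_{j-1}\,k^3e^g\left(\frac{b(1+\mu_j)}{e(g-1)}\right)^b .$$
We show by induction on $j$ that a word $v$ of length at most $k^3$ over $b_0+jb$ letters contains at most
$$C_j\prod_a\phi((j+1)g,\,|v|_a+B)$$
permutations. For $j=0$ this holds because $b_0!\le b^b$ and every factor is at least $1$.

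For $j\ge1$, classify the permutations by the position at which the greedy embedding of their first $b$ letters ends. There are at most $k^3$ classes. Fix one, and split $v=uv'$ at that position. Put
$$\phi_a=\phi(jg,|v'|_a+B),\qquad\gamma_a=\phi(g,|u|_a)/\phi_a,\qquad\Gamma=\sum_a\gamma_a .$$
Note that $\gamma_a\le\mu_j$.

By induction, a given choice $\sigma$ of the first $b$ letters has at most $C_{j-1}\prod_{a\notin\sigma}\phi_a$ completions. Lemma 4.1 with $z_a=1/\phi_a$ therefore bounds the size of the class by
$$C_{j-1}\,e^g\left(\frac{\Gamma}{g-1}\right)^b\prod_a\phi_a .$$
Superadditivity gives $\phi_a(1+\gamma_a)\le\phi((j+1)g,|v|_a+B)$. Moreover
$$\frac{\Gamma^b}{\prod_a(1+\gamma_a)}\le\Gamma^be^{-\Gamma/(1+\mu_j)}\le\left(\frac{b(1+\mu_j)}e\right)^b .$$
This completes the induction.

It remains to estimate $C_h$. We have $b\sum_{j\le h}\mu_j=O(k^{2/3})$ and
$$\frac b{g-1}=\frac kG\Big(1+O\Big(\frac bk+\frac1g\Big)\Big).$$
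Since $k/g=O(k^{0.68})$ and $G\le k$, we obtain $C_h\le e^{G+O(k^{0.7})}(k/eG)^k$. Divide by $k!\ge(k/e)^k$. ■

**Theorem 4.1** *Let $k$ be sufficiently large and $k\le m\le k^2$. If $|w|\le xm$ and $d=k/2-x-B\ge R$, then*
$$P(w)\le\exp(-J(d)+O(k^{0.7})).$$

**Proof.** Apply Lemma 4.2 to the restriction of $w$ to each set of $k$ letters, and average. By Maclaurin's inequality, the average of the products is at most the $k$th power of the average factor. Put $y=x+B$. By concavity of $\phi$, for $R\le G\le k$,
$$P(w)\le e^{G+O(k^{0.7})}\,(\phi(G,y)/G)^k .$$
For $G=\lambda y$, the logarithm of the right side is $-\lambda(k/2+d)+k\kappa(\lambda)+O(k^{0.7})$.

Let $\lambda>0$ attain the supremum that defines $J(d)$. We check that $G=\lambda y$ is admissible. The equation $\kappa'(\lambda)=1-y/k$ gives $G=k(1-\lambda/(e^\lambda-1))$. Hence $k\lambda/(2+\lambda)\le G\le k$. Also $\lambda\ge J(d)/d\ge6d/k$. As $d<k/2$, it follows that $G\ge d\ge R$. ■

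### 4.2 Long schedules still fail

We must now exhibit many missing arrangements, so repeated letters can no longer be included in the count. We exclude them by capping the contribution of each letter.

An *exit* from a word $u$ is a sequence of distinct letters that is not a subsequence of $u$, although all its proper prefixes are.

**Lemma 4.3** *Let $u$ be a word of length $(\beta-1)h$ over $h$ letters. Let $D\ge3$ satisfy $\beta D^4\le h$, and let $\theta,Y\ge0$. Suppose that the real numbers $y_a\le Y$ have average*
$$\bar y>-\kappa(\theta)+\frac2D\big(1+(\theta+1)(Y+2\theta)\big).$$
*Then the exits $\sigma$ of length at most $\beta D^2$ satisfy*
$$\sum_\sigma h^{-|\sigma|}\exp\Big(\sum_{a\in\sigma}y_a\Big)\ge e^{-\theta\beta}.$$

**Proof.** Put $\ell=|u|$. In this proof $\operatorname{next}(i,a)=\ell+1$ if $a$ does not occur in $u$ after position $i$. Let $\chi(t)=\min\{e^t,D\}$.

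Set $V(\ell+1)=0$. For $i=\ell,\dots,0$ in turn, put
$$H_i(v)=\frac1h\sum_a\chi\big(y_a+V(\operatorname{next}(i,a))-v\big),$$
and let $V(i)$ be the largest $v\le V(i+1)$ with $H_i(v)\ge1+2/D$. It exists because $H_i$ is continuous and tends to $D$ as $v\to-\infty$. Let $G=-V(0)$.

We first show that the sum in the lemma is at least $e^{-G}$. Build exits one letter at a time, starting from position $0$. At position $i$, forbid the letters already used and the $\lfloor h/D^2\rfloor$ letters with the smallest values of $\operatorname{next}(i,\cdot)$, breaking ties arbitrarily.

Every allowed step either reaches $\ell+1$ or advances by more than $h/D^2$ positions. So there are at most $\beta D^2\le h/D^2$ steps, and at most $2h/D^2$ letters are forbidden at any time. These contribute at most $2/D$ to $H_i(V(i))$. Hence
$$\frac1h\sum_{a\text{ allowed}}e^{y_a+V(\operatorname{next}(i,a))}\ge e^{V(i)}.$$
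Iterating this inequality gives the bound $e^{V(0)}=e^{-G}$.

Suppose now that $G>\theta\beta$. For $v\in(V(i),V(i+1)]$ we have $H_i(v)<1+2/D$. We integrate this over $(-G,0]$.

The function $\operatorname{next}(\cdot,a)$ is constant on $\nu_a=|u|_a+1$ ranges of positions. A range $j\le i<j'$ contributes $\frac1h\int_0^\Delta\chi(y_a+t)\,dt$, where $\Delta=V(j')-V(j)$. This is convex in $\Delta$, and the $\nu_a$ increments sum to $G$. Jensen's inequality gives
$$\frac1h\sum_a\int_0^1\chi(y_a+Gv/\nu_a)\,dv\le1+\frac2D .$$

The $\nu_a$ have average $\beta$, and $G/\nu_a\ge\theta\beta/\nu_a\ge\theta(2-\nu_a/\beta)$. Choose a letter $a$ and a number $v\in[0,1]$ uniformly and independently, and put
$$\zeta=y_a+\theta(2-\nu_a/\beta)v .$$
Then $\zeta\le Y+2\theta$ and $\mathbf E\chi(\zeta)\le1+2/D$. In particular $\Pr[\zeta>\ln D]\le2/D$.

The density $\psi(v)=e^{\theta v-\kappa(\theta)}$ is at most $\theta+1$, and $\mathbf E[\psi\cdot(\zeta-\ln\psi)]=\bar y+\kappa(\theta)$. By Jensen's inequality again,
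$$\frac2D\ge\ln\mathbf E\chi(\zeta)\ge\mathbf E\big[\psi\cdot(\min\{\zeta,\ln D\}-\ln\psi)\big]\ge\bar y+\kappa(\theta)-\frac2D(\theta+1)(Y+2\theta).$$
This contradicts the assumption on $\bar y$. ■

For a word $v$ over a specified alphabet, let $Q(v)$ be the fraction of the permutations of that alphabet that are not subsequences of $v$.

**Lemma 4.4** *Let $v_0$ be a word of length at most $(k/2+d)k$ over $k$ letters, where $0\le d\le k/2-3R$. Then*
$$Q(v_0)\ge\exp(-J(d+2R)-O(R\ln k)).$$

**Proof.** Put $\xi=k^{0.01}$, so that $R=k/\xi$. Put
$$\eta=k/\xi^3,\qquad\beta=\lceil\xi^6\rceil+1,\qquad D=\xi^{12}.$$

*A potential.* We use the smoothed rate function
$$F(x,j)=\max_{\theta\ge0}\{\theta x-j\kappa(\theta)-\eta\theta^2/2\}\ \ge0 .$$
Suppose $x,j\ge0$, and let $\theta$ be the maximizer. Then $\theta\le x/\eta$. The objective is $\eta$-strongly concave and $|\kappa'|\le1$. Hence, for all $x'$ and $j'$,
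$$F(x',j')\le F(x,j)+\theta(x'-x)-(j'-j)\kappa(\theta)+\frac{(|x'-x|+|j'-j|)^2}{2\eta}. \tag{6}$$

Call a word $v$ over $h$ letters *admissible* if $R/2\le h\le k$ and every letter occurs at most $\xi k$ times. For such a word put $x=|v|/h$ and
$$\Psi(v)=F(x,h-R)+\frac h\xi+\frac{2|v|}{\xi k}.$$
We prove by induction on $h$ that every admissible word satisfies
$$Q(v)\ge k^{-R}\left(e^{-\Psi(v)}-e^{-\xi k/128}\right). \tag{7}$$

*Case 1: $x\le R/8$.* For $\lfloor R/4\rfloor+1$ steps, choose an unused letter whose next occurrence is latest or does not exist. Each step leaves the word or advances by at least $h-R/4\ge h/2$ positions. So the chosen sequence is not a subsequence of $v$. A random permutation begins with it with probability at least $k^{-R}$. Since $\Psi\ge0$, (7) follows.

*Case 2: $x>R/8$ and $h<R$.* Here $\Psi(v)\ge x^2/(2\eta)\ge\xi k/128$, and (7) is trivial.

*Case 3: $x>R/8$ and $h\ge R$.* Let $\theta$ be the maximizer for $F(x,h-R)$. Since $x\le\xi k$, we have $\theta\le\xi^4$. Write $v=uv'$ with $|u|=(\beta-1)h$, and put
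$$\pi_a=\frac{|v'|_a-(x-\beta+1)}h,\qquad y_a=\theta\pi_a-\kappa(\theta)+\frac1\xi .$$
The $\pi_a$ have average zero, and $|\pi_a|\le\xi^2$. Lemma 4.3 applies with $Y=\xi^6+1$. Indeed, $\beta D^4=O(\xi^{54})$ while $h\ge\xi^{99}$, and the lemma asks $\bar y$ to exceed $-\kappa(\theta)$ by only $O(\xi^{-2})$.

Let $\sigma$ be an exit from $u$ with $|\sigma|\le\beta D^2=O(\xi^{30})$. Let $v_\sigma$ be $v'$ with the letters of $\sigma$ deleted. It is an admissible word over $h-|\sigma|$ letters, and its average number of occurrences per letter is
$$x_\sigma=x-\beta+1-\frac h{h-|\sigma|}\sum_{a\in\sigma}\pi_a=x-\beta+1-\sum_{a\in\sigma}\pi_a+O(\xi^{-37}).$$
The last term of (6) is $O(\xi^{64}/\xi^{97})$. Therefore
$$F(x_\sigma,h-|\sigma|-R)\le F(x,h-R)-\theta\beta-\sum_{a\in\sigma}y_a+\frac{|\sigma|}\xi+\theta+1 .$$
In passing from $v$ to $v_\sigma$, the second term of $\Psi$ falls by $|\sigma|/\xi$. The third falls by at least $2\xi^4\ge\theta+1$, because $|u|\ge\xi^5k$. Thus
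$$\Psi(v_\sigma)\le\Psi(v)-\theta\beta-\sum_{a\in\sigma}y_a .$$
Lemma 4.3 now gives $\sum_\sigma h^{-|\sigma|}e^{-\Psi(v_\sigma)}\ge e^{-\Psi(v)}$.

No exit is a proper prefix of another, so $\sum_\sigma h^{-|\sigma|}\le1$. If a permutation $\sigma\sigma'$ is a subsequence of $v$, then $\sigma'$ is a subsequence of $v_\sigma$. Hence $Q(v)\ge\sum_\sigma h^{-|\sigma|}Q(v_\sigma)$, and (7) follows from the induction hypothesis.

*The given word.* Delete from $v_0$ the letters that occur more than $\xi k$ times. There are at most $R$ of them. Deleting them increases neither $Q$ nor the average number of occurrences per letter. The resulting word $v$ is admissible and has $h\ge k-R$ letters. Since $0\le\kappa(\theta)\le\theta$ for $\theta\ge0$,
$$\Psi(v)\le J(d+2R)+3R .$$
The lower bound on $\kappa$ gives
$$J(d+2R)\le\sup_{\theta\ge0}\{k\ln(1+\theta)-\theta R\}\le k\ln\xi .$$
For large $k$ the subtracted term in (7) is therefore at most half of $e^{-\Psi(v)}$. The lemma follows. ■

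**Theorem 4.2** *Let $k$ be sufficiently large and $k\le m\le k^2$. If $|w|\le(k/2+d)m$ and $0\le d\le k/2-4R$, then*
$$1-P(w)\ge\exp(-J(d+3R)-O(R\ln k)).$$

**Proof.** Restrict $w$ to a random set of $k$ letters. The expected length of the restriction is at most $(k/2+d)k$. By Markov's inequality, its length is at most $(k/2+d+1)k$ with probability at least $1/k$. Apply Lemma 4.4 with $d+1$ in place of $d$. ■

## 5 The Tradeoff

Combining the three lower bounds gives our main result.

**Theorem 5.1** *There is an absolute constant $C$ such that the following hold for all $m\ge k\ge2$ and $0<p\le1$. Write $q=q(p)$, $d=|q-k/2|$ and $p^*=\min\{p,1-p\}$.*

(i) $N^*(p)/m\le\lceil q\rceil$.

(ii) $N^*(p)/m\ge q-C\ln k\,\ln(k/p^*)$, *provided $p<1$.*

(iii) $N^*(p)/m\ge q-C(\ln^2k+k^{-1/400}d)$.

**Proof.** Part (i) is Lemma 2.2.

For (ii), apply Theorem 3.1 with $L=\ln(2k/p^*)$, and let $C_1$ be its constant. If $|w|/m\le q-1-C_1L\ln k$, then Lemma 2.3(c) gives
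$$P(w)\le\Pr[S\le q-1]+p^*/(2k)<p .$$

For (iii), we may assume that $k$ is large, by increasing $C$. By (1) we may assume $m\le k^2$.

Suppose first that $d\le k^{1-1/300}$. Since $p^*=\Pr[S\ge k/2+d]$, Lemma 2.3(a,b) gives $\ln(1/p^*)=O(1+d^2/k)$. Then (iii) follows from (ii).

Now let $d>k^{1-1/300}$ and put $s=k^{-1/400}d$. Both $s$ and $sd/k$ are at least $k^{0.9908}$, so they dominate $R\ln k$. We show that $|w|\le(q-s)m$ implies $P(w)<p$.

If $q=k/2-d$, Theorem 4.1 and Lemma 2.3(b) give
$$P(w)\le e^{-J(d+s-B)+O(k^{0.7})}\le e^{-J(d+2\sqrt k)-2sd/k}.$$
This is less than $p$ by Lemma 2.3(a).

If $q=k/2+d$, Theorem 4.2 gives
$$1-P(w)\ge e^{-J(d-s+3R)-O(R\ln k)}>0 .$$
This settles $p=1$. For $p<1$, Lemma 2.3(b) shows that the bound is at least $e^{-J(d)+2sd/k}$. This exceeds $1-p$ by Lemma 2.3(a). ■

**Corollary 5.1** *Consider randomized oblivious SSSP algorithms on networks with $n=k+1$ vertices and $m$ edges, where $k\le m\le n(n-1)$. The following hold for worst-case inputs as $k\to\infty$, uniformly in $m$. Bellman-Ford with a random edge order attains each bound.*

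(a) *For fixed $0<p<1$, the least number of relaxations that gives success probability $p$ is*
$$km/2+z_p\,m\sqrt{k/12}+O(m\log^2k),$$
*where $z_p$ is the $p$-quantile of the standard normal distribution.*

(b) *For fixed $0<\alpha<1/2$, the best success probability with at most $\alpha km$ relaxations is $e^{-(I(\alpha)+o(1))k}$. For fixed $1/2<\alpha<1$, the least failure probability is $e^{-(I(\alpha)+o(1))k}$.*

(c) *For schedules of unlimited length, the least expected number of relaxations until all labels are correct is $km/2+O(m\log^2k)$.*

**Proof.** We use Lemma 2.1 throughout. Part (a) follows from Theorem 5.1(i,ii), since the Berry-Esseen theorem gives $q(p)=k/2+z_p\sqrt{k/12}+O(1)$.

By Theorem 5.1(i,iii), $N^*(p)=m\,q(p)+o(km)$ uniformly in $p$. Part (b) then follows from Cramér's theorem for $S$ and the continuity of $I$ on $(0,1)$.

For (c), use the randomly numbered network of Lemma 2.1. Cutting a schedule after $km$ symbols does not change $\min\{T,km\}$. Theorem 3.1 with $L=\ln k$ therefore gives $\mathbf E\min\{T/m,k\}\ge k/2-C\ln^2k-1$. In the other direction, a random arrangement has $(k-1)/2$ descents on average, so Bellman-Ford needs at most $(k+1)/2$ passes in expectation. ■

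## 6 Conclusion and Open Problems

We have shown that an oblivious algorithm cannot asymptotically improve on Bellman-Ford with a random edge order at any level of reliability. At constant success probability it can save at most $O(\log^2n)$ passes out of about $n/2$.

Our error term in the tails is much weaker than the one near the median. Is the saving polylogarithmic for all $p$ at once? At $p=1/2$, can it grow with $n$ at all? It would also be interesting to find the corresponding tradeoff for schedules that see the graph but not its costs.
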